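\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\A}{{\mathcal{A}}}
\newcommand{\CC}{{\mathcal{C}}}
\newcommand{\FF}{{\mathcal{F}}}
\newcommand{\PP}{{\mathcal{P}}}
\newcommand{\RR}{{\mathcal{R}}}
\newcommand{\SSS}{{\mathcal{S}}}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\pto}{\dashrightarrow}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\qed}{\hspace*{1cm}\hspace*{\fill}$\square$}

\begin{document}

\title{Minimal Cycle-Free Realizations of \\ Linear and Group Codes: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the ``minimal $\Leftrightarrow$ trim + proper'' theorem, including its formula for the state spaces. The theorem concerns normal realizations on a finite tree whose alphabets are finite abelian groups or finite-dimensional vector spaces; trimness and properness are required at the state variables. We read each constraint as a surjective homomorphism defined on a subgroup. Substitution then turns a trim and proper realization into one equation, from which the state space at any chosen edge can be read off. Minimality among linear or group realizations follows from this computation and one local reduction, with no separate lower-bound argument.
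\end{abstract}

\section{Introduction}

The theory of minimal realizations of group codes begins with the state space theorem of Willems \cite{W89} and Forney and Trott \cite{FT93}, which expresses the smallest state space at a cut as a projection of the code modulo a cross-section. The theorem was carried over from trellises to cycle-free graphs in \cite{F01}. For trellises there is also a classical local test for minimality \cite{V98}, namely that every section be trim and proper.

Forney and Gluesing-Luerssen \cite{FGL12a, FGL12} showed that this test is valid on every finite tree. Forney \cite[Section 6.3]{F14} later derived the result from a general theory of fragments, where it is the central structure theorem for cycle-free realizations. Both proofs have four parts:
\begin{itemize}
\item (\textbf{Reduction}) A constraint that is not trim or not proper allows a state space to be shrunk.
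\item (\textbf{Propagation}) Trimness and properness each pass from constraints to subtrees.
\item (\textbf{Identification}) The states of a subtree are matched with cosets in a projection of the code.
\item (\textbf{Lower bound}) The coset structure of the code rules out any smaller state space.
\end{itemize}

In this paper we prove the same theorem in two parts. We keep the reduction. We replace propagation and identification by a single substitution, which rewrites the code as $\{(x,y) : f(x) = p(y)\}$; the required projection and cross-section are then the domain and the kernel of $f$. The lower bound can be dropped, because the first two parts already imply it when they are applied to a competing linear or group realization. The only result that we quote is the first isomorphism theorem.

Several of the ideas have precedents. Forney \cite[Section 5.2]{F14} notes which trimness and properness conditions make a constraint the graph of an everywhere defined homomorphism; the partially defined version used here is familiar from the theory of additive relations \cite{M63}. Our recursion has the same shape as one used for tree tensor networks by Jovcheva, Seynnaeve and Vannieuwenhoven \cite[Lemma 3.1]{JSV25}, who then obtain minimality from known results on ranks of flattenings. The device of reducing a competitor was used by Kashyap \cite{K09} to compare constraint codes, with the state space theorem taken as known. Our contribution is to arrange these ideas so that nothing else is needed.

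In Section 2, we give the definitions. Section 3 contains the proof. In Section 4, we compare it with the earlier proofs, and extend its conclusion to competitors with no algebraic structure and to the sizes of constraint codes.

\section{Realizations and partial epimorphisms}

In this section we fix our terms, mostly following \cite{F14}, and introduce the one class of maps that we will need.

\subsection{Cycle-free realizations}

Either all alphabets are finite abelian groups, or all are finite-dimensional vector spaces over one field. The \emph{size} of an alphabet is its order in the first case and its dimension in the second. In the second case, ``subgroup'' and ``homomorphism'' are to be read as ``subspace'' and ``linear map.''

A \emph{normal realization} $\RR$ on a finite tree assigns a \emph{state space} $\SSS_j$ to each edge $j$. To each vertex $i$ it assigns a possibly trivial product $\A^{(i)}$ of \emph{symbol alphabets}, and a subgroup
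$$\CC_i \subseteq \A^{(i)} \times \prod_{j \ni i} \SSS_j,$$
called a \emph{constraint code}. A choice of values for all symbols and states is \emph{valid} if it satisfies every constraint. The symbol parts of the valid configurations form the \emph{code} $\CC \subseteq \prod_i \A^{(i)}$ realized by $\RR$.

Cutting an edge $j$ leaves two subtrees $\FF_j$ and $\PP_j$. We write $\A^{\FF_j}$ and $\A^{\PP_j}$ for the products of their symbol alphabets, so that $\CC \subseteq \A^{\FF_j} \times \A^{\PP_j}$.

A \emph{competitor} of $\RR$ is a realization of the same code on the same tree, with the same symbols at each vertex. The state space $\SSS_j$ is \emph{minimal} if no competitor has a smaller state space at $j$.

\subsection{Trimness and properness}

The \emph{projection} and \emph{cross-section} on $Y$ of a subgroup $D \subseteq X \times Y$ are
$$D_{|Y} = \{y : (x,y) \in D \mbox{ for some } x\}, \qquad D_{:Y} = \{y : (0,y) \in D\},$$
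and likewise for $X$. We call $D$ \emph{trim} at $Y$ if $D_{|Y} = Y$, and \emph{proper} at $Y$ if $D_{:Y} = \{0\}$. A realization is \emph{internally trim and proper} if each constraint code is trim and proper at each of its state spaces.

\subsection{Partial epimorphisms}

A \emph{partial epimorphism} $h : X \pto Y$ is a homomorphism from a subgroup $\dom h \subseteq X$ onto $Y$. An equation $y = h(x)$ always includes the assertion that $x \in \dom h$. We note two facts.
\begin{itemize}
\item[(a)] \emph{If $D \subseteq X \times Y$ is trim and proper at $Y$, then $D = \{(x,y) : y = h(x)\}$ for a partial epimorphism $h$.} Indeed, if $(x,y)$ and $(x,y')$ are in $D$, then so is $(0, y - y')$, and properness gives $y = y'$. The resulting function is a homomorphism since $D$ is a subgroup, and is onto since $D$ is trim.
\item[(b)] \emph{Direct products and composites of partial epimorphisms are partial epimorphisms.} For products this holds componentwise. A composite $g \circ h$ is defined on the subgroup $h^{-1}(\dom g)$, which $h$ maps onto $\dom g$, so $g \circ h$ is onto.
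\end{itemize}

\noindent
\textbf{Example 1} (equality constraint). The constraint $u = v = s$ reads $s = h(u,v)$, where $h$ is defined only on the diagonal, by $h(u,u) = u$. Thus even the simplest constraints call for partial maps. \qed

\section{Minimal cycle-free realizations}

In this section we prove two lemmas, and then the theorem.

\subsection{Substitution}

\noindent
\textbf{Lemma} (\textbf{substitution}). Let $\RR$ be an internally trim and proper realization of $\CC$ on a finite tree. For each edge $j$ there are partial epimorphisms $f : \A^{\FF_j} \pto \SSS_j$ and $p : \A^{\PP_j} \pto \SSS_j$ such that
\begin{equation}\label{EQ}
\CC = \{(x,y) : f(x) = p(y)\}.
\end{equation}
Moreover, $\SSS_j \cong \CC_{|\A^{\FF_j}}/\CC_{:\A^{\FF_j}}$ and $\SSS_j \cong \CC_{|\A^{\PP_j}}/\CC_{:\A^{\PP_j}}$.

\vspace{1ex}
\noindent
\textsc{Proof}: Cut $j$ in the middle, and direct its two halves and all other edges toward the cut. Each vertex $i$ now has exactly one outgoing state. By (a), its constraint says that this state is a partial epimorphism $h_i$ of its symbols and incoming states. Working inward from the leaves, define
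$$f_i = h_i \circ (\id_{\A^{(i)}} \times f_{i_1} \times \cdots \times f_{i_r}),$$
where $i_1, \ldots, i_r$ ($r \ge 0$) are the vertices that point to $i$. Their subtrees are disjoint, so inductively the constraints in the subtree rooted at $i$ can be satisfied with symbols $x$ and outgoing state $s$ exactly when $s = f_i(x)$. By (b), each $f_i$ is a partial epimorphism. Taking $f$ and $p$ to be the maps at the two ends of $j$ gives (\ref{EQ}).

Since $p$ is onto, $\CC_{|\A^{\FF_j}} = \dom f$. Since $p(0) = 0$, $\CC_{:\A^{\FF_j}} = \ker f$. Since $f$ is onto, $\dom f/\ker f \cong \SSS_j$. The same holds with the two sides exchanged. \qed

\subsection{Reduction}

The next construction is the local reduction of \cite[Section 5.3]{F14}, which we verify directly.

\vspace{1ex}
\noindent
\textbf{Lemma} (\textbf{reduction}). If a constraint code $\CC_i$ of $\RR$ is not both trim and proper at $\SSS_j$, then some competitor has a smaller state space at $j$ and the same state spaces elsewhere.

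\vspace{1ex}
\noindent
\textsc{Proof}: Let $T = (\CC_i)_{|\SSS_j}$ and $K = (\CC_i)_{:\SSS_j}$, and let $i'$ be the other end of $j$. Replace $\SSS_j$ by $T/K$, which is smaller by hypothesis. In both $\CC_i$ and $\CC_{i'}$, keep the words whose state at $j$ lies in $T$, and reduce that state modulo $K$.

If $(x,s) \in \CC_i$ and $(z,s) \in \CC_{i'}$, then $s \in T$, so $x$, $z$ and $s + K$ satisfy the new constraints. Conversely, if $x$, $z$ and some coset satisfy the new constraints, then $(x,s) \in \CC_i$ and $(z,s') \in \CC_{i'}$ for some $s, s'$ with $s' - s \in K$. Adding $(0, s' - s) \in \CC_i$ gives $(x,s') \in \CC_i$. Thus the two constraints together admit the same pairs $(x,z)$ as before, and the code is unchanged. \qed

\subsection{Minimality}

\noindent
\textbf{Theorem} (\textbf{minimal $\Leftrightarrow$ trim + proper} \cite{FGL12, F14}). Let $\RR$ be a normal realization of $\CC$ on a finite tree, over finite abelian groups or finite-dimensional vector spaces. These conditions are equivalent:
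\begin{itemize}
\item[(1)] $\RR$ is internally trim and proper;
\item[(2)] $\SSS_j \cong \CC_{|\A^{\FF_j}}/\CC_{:\A^{\FF_j}}$ and $\SSS_j \cong \CC_{|\A^{\PP_j}}/\CC_{:\A^{\PP_j}}$ for every edge $j$;
\item[(3)] $\SSS_j$ is minimal for every edge $j$.
\end{itemize}

\noindent
\textsc{Proof}: The reduction lemma gives (3) $\Rightarrow$ (1), and the substitution lemma gives (1) $\Rightarrow$ (2).

For (2) $\Rightarrow$ (3), take any competitor and apply the reduction lemma to it as long as possible. No state space grows, and the sum of their sizes falls at each step, so we arrive at an internally trim and proper realization of $\CC$. By the substitution lemma, its state space at $j$ is isomorphic to $\CC_{|\A^{\FF_j}}/\CC_{:\A^{\FF_j}}$, hence to $\SSS_j$. The competitor's state space at $j$ was therefore at least as large as $\SSS_j$. \qed

\vspace{1ex}
\noindent
\textbf{Remarks on the definitions}. In \cite{FGL12}, minimality means only that no competitor is smaller at some edge and no larger at the others. Condition (3) implies this, and this implies (1) by the reduction lemma. So the theorem holds with that definition too.

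In \cite{F14}, trimness and properness are also defined at symbol alphabets $\A_k$. Minimality cannot force them there, as the one-vertex realization of $\{0\} \subset \Z_2$ shows, and \cite[Section 5.4]{F14} secures them by passing to effective alphabets at which $\CC$ itself is trim and proper. For such a code they hold in every realization, since $\CC_{|\A_k} \subseteq (\CC_i)_{|\A_k}$ and $(\CC_i)_{:\A_k} \subseteq \CC_{:\A_k}$ for the constraint $\CC_i$ that involves $\A_k$. The two readings of (1) then agree. \qed

\section{Comparisons and consequences}

In this section we say which steps have been removed, and draw two further known facts from the same lemmas. Section 3 does not depend on anything here.

\subsection{Earlier proofs}

The proof in \cite{F14} starts from the fundamental theorem of subdirect products and deduces a state space theorem for leaf fragments. It shows separately that trimness and properness survive the connection of two fragments, iterates this over a tree, and combines the results in a theorem on cycle-free leaf fragments. It then glues two such fragments to identify their projections and cross-sections with those of $\CC$. The substitution lemma replaces this entire chain.

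The earlier proof of \cite{FGL12}, outlined in \cite[Theorem 3]{FGL12a}, is more direct and is the closest to ours. Its recursion on depth establishes two claims: every state is reached by some past, and every past reaches only one state. It next identifies the pasts that reach each state as a coset of the cross-section. Finally it writes $\CC$ as a union of cosets of a product of cross-sections, in order to exclude smaller state spaces. Here the two claims become the closure property (b), and the cosets are left to the first isomorphism theorem. The final decomposition is not needed at all.

What remains is one recursion over the tree and one construction of a smaller realization. Each is used once for $\RR$ and again for its competitor.

\subsection{Unstructured competitors}

One may also wish to admit competitors whose state spaces are arbitrary sets and whose constraints are arbitrary subsets. The reduction lemma does not apply to these. For them we use the standard splicing argument behind the cut-set bound (see \cite{F01}), which equation (\ref{EQ}) makes brief.

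\vspace{1ex}
\noindent
\textbf{Corollary} (\textbf{unstructured competitors}). If $\RR$ satisfies the conditions of the theorem, then $\SSS_j$ injects into the state set at $j$ of every unstructured competitor.

\vspace{1ex}
\noindent
\textsc{Proof}: For each $s \in \SSS_j$, choose a codeword $(x_s, y_s)$ with $f(x_s) = s = p(y_s)$, and a valid configuration of the competitor that carries it. Send $s$ to the state of this configuration at $j$. If $s$ and $t$ have the same image, then joining the two configurations at $j$ gives $(x_s, y_t) \in \CC$, so $s = f(x_s) = p(y_t) = t$. \qed

\subsection{Constraint codes}

For linear codes, the dimension formula contained in the next statement is due to Forney \cite{F03}, and the minimality assertion to Kashyap \cite{K09}.

\vspace{1ex}
\noindent
\textbf{Corollary} (\textbf{minimal constraint codes}). Let $\RR$ satisfy the conditions of the theorem, and let $X_1, \ldots, X_r$ be the products of the symbol alphabets in the subtrees left by deleting a vertex $i$. Then
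$$\CC_i \cong \CC/(\{0\} \times \CC_{:X_1} \times \cdots \times \CC_{:X_r}),$$
and no linear or group competitor has a smaller constraint code at $i$.

\vspace{1ex}
\noindent
\textsc{Proof}: The proof of the substitution lemma describes the $t$th subtree by a partial epimorphism $g_t$ with kernel $\CC_{:X_t}$. Thus $\CC = g^{-1}(\CC_i)$ for the partial epimorphism $g = \id_{\A^{(i)}} \times g_1 \times \cdots \times g_r$, and so $\CC_i \cong \CC/\ker g$. A reduction replaces a constraint code by a homomorphic image of one of its subgroups, which is no larger. Reducing a competitor as in the theorem now proves the second claim. \qed

\section{Conclusion}

This paper has derived the ``minimal $\Leftrightarrow$ trim + proper'' theorem for linear and group realizations on finite trees from one substitution and one reduction. The state space theorem comes out as a consequence, and neither duality nor the structure theory of subdirect products is used.

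The absence of cycles enters only in the substitution lemma, where it gives each vertex one outgoing edge and makes the incoming subtrees disjoint. On a graph with cycles this step fails, and our argument gives no criterion for minimality.

\end{document}
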